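# Optimal Differentially Private Feedback for Stochastic Multi-Arm Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of replacing a stream of Bernoulli rewards, online, by a differentially private stream with the same joint distribution, up to total variation $T^{-5}$. Any bandit algorithm can run on such streams without modification. The cost is the lag: the number of rewards by which the private stream trails the real one.

Over $T$ rounds, with reward variance at least $v$, the optimal lag under $\epsilon$-differential privacy is $\Theta(\log^3T/(\epsilon^2v))$. Under $\rho$-concentrated privacy it is $(1+o(1))\log^2T/(2\pi^2\rho v)$, as $T\to\infty$ and then $\rho\to0$. With a lag that starts smaller and grows, ordinary Thompson sampling becomes $\epsilon$-private at an additive regret of $O(k\log T/(\epsilon v))$ for $k$ arms. This answers a question of Mishra and Thakurta.

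## 1 INTRODUCTION

In a stochastic bandit problem, a learner chooses one of $k$ arms in each of $T$ rounds and sees a random reward for that arm alone. Mishra and Thakurta [20] gave the first differentially private algorithms for this problem. They supplied UCB and Thompson sampling with noisy reward sums, and then repaired each algorithm so that it tolerates the noise. Thompson sampling received two extra exploration phases, and they asked whether such a change is necessary.

Later work found better repairs. Sajed and Sheffet [23] reduced the privacy term in the regret to $O(k\log T/\epsilon)$, which is optimal by [24]. Hu and Hegde [16] reached this order with a modified Thompson sampler. Azize et al. [7] designed new indices that approach the optimal asymptotic constant for Bernoulli rewards. Ou et al. [21] analyze unmodified Gaussian Thompson sampling, but their privacy bound grows with $T$. The black-box reductions for adversarial bandits [1, 4] multiply the regret by a power of $1/\epsilon$.

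We ask what it costs to need no repair. Suppose that a device reads the rewards of an arm and emits private bits that are again independent with the same mean. We call it a *resampler*. An algorithm that reads these bits behaves as it would on real rewards, and the only loss comes from the rewards that have been read but not yet replaced. We give matching upper and lower bounds on their number. As in [20], privacy holds for all inputs, and only utility relies on the stochastic model.

**Practical motivation.** An adaptive trial usually comes with a stopping rule and confidence intervals calibrated to its allocation rule. Changing the rule invalidates that calibration. A resampler preserves the law of the run that the algorithm sees, so these guarantees carry over together with the regret bound.

### 1.1 Our Contributions

- ***Private bandits from private feedback [Section 3].*** A resampler with lag $\ell$ makes any algorithm private with at most $\ell$ extra pulls per arm. We apply this to Thompson sampling, and show that privacy does not change the leading constant of the minimax regret.
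- ***Optimal lag under pure privacy [Section 4].*** Repeated random halving gives lag $O(\log^3T/(\epsilon^2v))$. The main step is to obtain pure privacy for a whole path of a tree at once.
- ***Optimal lag under concentrated privacy [Section 5].*** Delaying a reward by $d$ steps with probability roughly proportional to $d^{-2}$ gives the sharp constant $1/(2\pi^2)$. The privacy loss is bounded by the energy of an electrical flow.
- ***Lower bounds [Section 6].*** Every resampler is forced to track the running sum of its input. This yields both matching lower bounds.

Private sampling was introduced in [22]. Offline generation of many private samples is studied in [6, 12, 25], none of which considers the lag of an online sampler. The rates $\log^3T$ and $\log^2T$, and the factor $1/\pi^2$, are known for the mean squared error of continual counting [14, 15]; see [8] for the maximum error. A counter may choose its noise freely. We show that the same rates are attainable when the output must itself be an i.i.d. sample.

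We borrow several devices: queues for delayed feedback [18], privacy from random sampling [11], mixing with uniform noise to obtain pure privacy [9], merging and halving [2], and random delays for anonymity [19].

## 2 BACKGROUND AND PROBLEM DEFINITION

Throughout, $L=\log T$, the horizon $T$ exceeds a large absolute constant, and $\epsilon,\rho\in(0,1]$.

### 2.1 Background on Differential Privacy

Two laws are *$\epsilon$-close* if their likelihood ratio lies in $[e^{-\epsilon},e^\epsilon]$. They are *$\rho$-close* if their Rényi divergences satisfy $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$.

**Definition 1** (Privacy [13, 10])**.** *A bandit algorithm is $\epsilon$-DP (respectively $\rho$-zCDP) if, on any two reward tables that differ in one round, the laws of its action sequence are $\epsilon$-close (respectively $\rho$-close).*

We use the following standard facts [10]. Both kinds of closeness survive post-processing and mixing with common weights. The parameters $\rho$ add under adaptive composition. Adding $\mathcal N(0,1/(2\rho))$ to a count is $\rho$-zCDP. Under $\epsilon$-DP, changing $K$ inputs changes probabilities by a factor of at most $e^{K\epsilon}$.

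### 2.2 Background on Stochastic Multi-arm Bandits

Fix $0<\eta\le1/4$, and put $I=[\eta,1-\eta]$ and $v=\eta(1-\eta)$. Arm $a$ gives independent Bernoulli rewards with mean $\mu_a\in I$, and its gap is $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. If algorithm $\mathcal A$ pulls arm $a$ a total of $N_a$ times, then $\mathsf{Regret}_{\mathcal A}(T)=\sum_a\Delta_a\mathbb E N_a$.

Arbitrary rewards $r\in[0,1]$ reduce to this case by *rounding*: replace $r$ by a bit with mean $\eta+(1-2\eta)r$. Rounding multiplies all gaps by $1-2\eta$. It preserves privacy, because the roundings of neighboring tables can be coupled to differ in one round.

### 2.3 Problem Definition

A *resampler* reads up to $T$ bits, one at a time. After each it may emit any number of bits.

For privacy we use the adaptive model of [17]. An adversary chooses each input after seeing the emissions so far, except that at one step of its choice the input is a secret bit. The resampler is *private* if, given any history before that step, the two laws of the adversary's view are close.

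For $\epsilon$-DP it suffices to compare two fixed streams that differ in one bit, since the adversary's own probabilities cancel in the likelihood ratio. Our lower bounds use only fixed streams.

**Definition 2** (Lag)**.** *Let $\ell$ be a nondecreasing integer-valued function. A resampler has lag $\ell$ if, for every $p\in I$, its run on i.i.d. $\mathrm{Bernoulli}(p)$ bits can be coupled with an i.i.d. $\mathrm{Bernoulli}(p)$ sequence $Y$ so that, with probability at least $1-T^{-5}$, the following hold at all times:*

1. *The emitted bits form a prefix of $Y$ that is no longer than the input read.*
2. *For every $n$, if at least $n+\ell(n)$ bits have been read, then $Y_n$ has been emitted.*

**Theorem 3** (Optimal lag)**.** *Let $\ell^*$ be the least constant lag of a private resampler.*

1. *Under $\epsilon$-DP, if $\epsilon\eta\ge T^{-1/8}$, then, with absolute constants,*
$$\ell^*=\Theta\!\left(\frac{\log^3T}{\epsilon^2v}\right).$$
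2. *Under $\rho$-zCDP, for every $\gamma>0$,*
$$(1-o(1))\frac{\log^2T}{\pi^2(e^{2\rho}-1)v}\ \le\ \ell^*\ \le\ (1+\gamma)\frac{\log^2T}{2\pi^2\rho v}+C_{\gamma,\eta}\Big(L^2+\frac L\rho\Big),$$
*where $o(1)$ refers to $T\to\infty$ with $\rho,\eta$ fixed. Hence the upper and lower limits of $\rho\ell^*/\log^2T$ as $T\to\infty$ both tend to $1/(2\pi^2v)$ as $\rho\to0$.*

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

**Blind routing.** Call a process *blind* if it emits some of its input bits, each at most once, at times and in an order chosen independently of their values.

**Lemma 4.** *On i.i.d. input, the output of a blind process, extended by fresh samples, is i.i.d. with the same law.*

*Proof.* Given the routing, the outputs are distinct coordinates of the input. □

A blind process is not private on a stream of zeros. Our resamplers therefore imitate blind processes using counts. For each symbol $\sigma\in\{0,1\}$ they compute an integer *report* $y_\sigma$. They then emit $\max(y_0,0)$ zeros and $\max(y_1,0)$ ones in uniformly random order, so it suffices to prove privacy of the reports.

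The imitation is exact unless a count falls below a *floor* $\lambda$, or one of at most $2T$ fallback coins of probability $\beta=T^{-8}$ comes up. In each lag analysis we apply Chernoff bounds with failure probability $T^{-8}$ to $O(T)$ events. The total failure probability is then below $T^{-5}$.

## 3 PRIVATE BANDITS FROM PRIVATE FEEDBACK

**Background on Thompson sampling.** Thompson sampling draws a value from $\mathrm{Beta}(1+\text{ones},1+\text{zeros})$ for each arm and pulls the arm with the largest draw. It satisfies $\mathbb EN_a=O(L/\Delta_a^2)$ for each suboptimal arm, with an absolute constant [3, proof of Theorem 2].

### 3.1 The Reduction: Algorithm and Analysis

> **Algorithm 1: Private version of an algorithm $\mathcal A$**
>
> Give each arm its own resampler and an empty queue. In each round:
> 1. While $\mathcal A$ has not completed $T$ steps and the queue of its requested arm is nonempty, remove the first bit of that queue and give it to $\mathcal A$ as its reward.
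> 2. Pull the arm that $\mathcal A$ now requests, or arm 1 if $\mathcal A$ has finished.
> 3. Give the real reward to that arm's resampler. Append any emitted bits to the arm's queue.

#### 3.1.1 Privacy Analysis

**Theorem 5** (Privacy guarantee)**.** *Algorithm 1 has the same privacy guarantee as its resamplers.*

*Proof.* Suppose that two tables differ in round $t$. Condition on the coins of $\mathcal A$ and on all resampler inputs and outputs before that round. These have the same law for both tables and determine the arm $a$ pulled in round $t$. Only the resampler of $a$ reads the changed entry. The rest of the system is an adaptive adversary for this resampler, and the actions are a function of its view. □

#### 3.1.2 Regret Analysis

**Theorem 6** (Utility guarantee)**.** *Suppose that the resamplers have lag $\ell$. Algorithm 1 can be coupled with an ordinary run of $\mathcal A$, with pull counts $N_a$, so that with probability at least $1-kT^{-5}$ its copy of $\mathcal A$ follows a prefix of that run and each arm is really pulled at most $N_a+\ell(N_a)$ times. In particular,*
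$$\mathsf{Regret}_{\mathsf{Priv}\text{-}\mathcal A}(T)\le\mathsf{Regret}_{\mathcal A}(T)+\sum_a\Delta_a\,\mathbb E\,\ell(N_a)+kT^{-4}.$$

*Proof.* Draw the successive rewards of each arm in advance. Apply Definition 2 independently to the arms, obtaining sequences $Y^a$. Running $\mathcal A$ on these sequences gives an ordinary run.

Suppose that all $k$ couplings succeed. Then the copy of $\mathcal A$ follows this run. Before round $t$ it has received at most $t-1$ bits, so it has not finished. Arm $a$ is really pulled only when $\mathcal A$ is waiting for some $Y^a_n$ with $n\le N_a$. At that moment fewer than $n+\ell(n)$ rewards of $a$ have been read, which proves the bound on pulls. A failure costs regret at most $T$. □

**Corollary 7.** *Every algorithm has an $\epsilon$-DP version whose regret is larger by at most $O(kL^3/(\epsilon^2v))$ on every instance in $I^k$. Moreover, over all reward distributions on $[0,1]$, the ratio of the $\epsilon$-DP minimax regret to the non-private minimax regret tends to $1$ whenever $k\ge2$ and $kL^6/\epsilon^4=o(T)$.*

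*Proof.* The first claim uses the resampler of Section 4. For the second, let $R^*=\Theta(\sqrt{kT})$ be the non-private minimax regret [5], and put $A=kL^3/\epsilon^2=o(R^*)$. Round the rewards and apply the first claim to a minimax algorithm. The regret is at most $(R^*+O(A/\eta))/(1-2\eta)$. Take $\eta=\sqrt{A/R^*}$. □

Thompson sampling rarely pulls bad arms, so it benefits from a lag that starts small.

**Corollary 8.** *With Thompson sampling as $\mathcal A$, Algorithm 1 can be made $\epsilon$-DP with regret at most*
$$\mathsf{Regret}_{\mathsf{Thompson}}(T)+O\!\left(\frac{k\log T}{\epsilon v}\right).$$

Rounding with $\eta=1/4$ then gives the optimal order $O(\sum_{\Delta_a>0}L/\Delta_a+kL/\epsilon)$ for all bounded rewards, with no change to the sampler. We do not claim the asymptotic constant of [7].

**Lemma 9.** *There is an $\epsilon$-DP resampler with lag $\ell(n)=O\big(L/(\epsilon\eta)+\sqrt{nL/\eta}/\epsilon\big)$.*

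*Proof.* Let $B=\lceil CL/(\epsilon\eta)\rceil$ for a large constant $C$, and let $D=B/\epsilon$. We may assume $B\le T$. Read the input in batches of sizes $m_j$, where
$$m_1=B,\qquad\theta_j=\frac{m_j}{m_j+D},\qquad d_j=(1-\theta_j)m_j=\theta_jD,\qquad m_{j+1}=m_j+\lceil d_j\rceil .$$
Note that $d_j\ge B/2$. If a symbol occurs $x$ times in a completed batch $j$, report a draw from $\mathrm{Bin}(\max(x,\lceil\eta m_j/2\rceil),\theta_j)$. With probability $\beta$, replace this report by a uniform element of $\{0,\dots,m_j\}$.

*Privacy.* We must compare $\mathrm{Bin}(N-1,\theta)$ with $\mathrm{Bin}(N,\theta)$, where $\theta=\theta_j$, $N\le T$ and $N(1-\theta)\ge\eta d_j/2$. The ratio of their masses at $y\le N$ is
$$1-\frac{y-\theta N}{N(1-\theta)}.$$
It is at most $T$, and it lies within $e^{\pm\epsilon/2}$ when $|y-\theta N|\le t:=\epsilon N(1-\theta)/16$.

We have $t\ge CL/64$ and $t^2/(N\theta(1-\theta))\ge CL/512$. By Bernstein's inequality, both masses are at most $T^{-20}$ at every other $y$. There the uniform component, of mass at least $T^{-10}$, keeps the ratio within $e^{\pm\epsilon/2}$. The two symbols together cost $\epsilon$.

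*Lag.* The blind process emits each bit of batch $j$ with probability $\theta_j$. The floors are met with high probability, since $\eta m_j\ge CL$.

After $j$ batches, the expected number of discarded bits is $\sum_{i\le j}d_i\le m_{j+1}$. With high probability, the bits read therefore outnumber those emitted by at most $3m_{j+1}$ throughout the next batch.

The expected number emitted is $r=\sum_{i\le j}m_id_i/D$. Since $m_{i+1}^2-m_i^2\le6m_id_i$, we get $m_{j+1}^2\le B^2+6Dr$. With high probability, $r$ is at most twice the number emitted plus $64L$. So while fewer than $n$ bits have been emitted, $m_{j+1}=O(B+\sqrt{Dn})$, where we used $DL\le B^2$. □

*Proof of Corollary 8.* Use Lemma 9 in Theorems 5 and 6. By Jensen's inequality, $\Delta_a\mathbb E\sqrt{N_a}=O(\sqrt L)$. □

## 4 OPTIMAL LAG UNDER PURE PRIVACY

The lag in Lemma 9 grows because unreleased bits are discarded. We now recycle them.

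### 4.1 Random Halving: Algorithm and Analysis

Take a complete binary tree with $H=\lceil\log_2T\rceil+1$ levels. In the blind process, each leaf receives $2m$ consecutive inputs. A node emits each bit it receives with probability $1/2$ and passes the others to its parent. It acts as soon as all of its input is available.

Let $\lambda$ be the least even integer above $CL^2/\epsilon^2$, for a large constant $C$, and let $m=\lceil\lambda/\eta\rceil$. We may assume $\lambda\le T$, since otherwise no node acts. Let $P$ be the mass function of $\mathrm{Bin}(\lambda,1/2)$, and let $Q(z)\propto e^{-|z-\lambda/2|/\sqrt\lambda}$ on $\mathbb Z$.

> **Algorithm 2: Private random halving** (run independently for each symbol)
>
> 1. Make each leaf a *seed* independently with probability $\beta$. Mark all seeds and their ancestors.
> 2. The input $x_u$ of a leaf $u$ is the count of the symbol in its block. The input of any other node is the sum of the numbers passed by its children.
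> 3. Node $u$ draws $Z_u$ from $Q$ if it is marked, and from $P$ otherwise.
> 4. It reports $y_u=Z_u+\mathrm{Bin}((x_u-\lambda)_+,1/2)$ and passes $x_u-y_u$ to its parent.

#### 4.1.1 Privacy Analysis

**Theorem 10** (Privacy guarantee)**.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* Fix neighboring streams, a symbol, and values of all its reports. The node inputs are then determined for each stream. They agree off the path $\Gamma$ from the affected leaf to the root, and differ by one at the nodes of $\Gamma$ that act. Say that they are larger for the second stream.

Let $P'$ and $Q'$ be the convolutions of $P$ and $Q$ with a fair bit. Increasing $x_u$ by one either has no effect on the report's law or replaces $(P,Q)$ by $(P',Q')$.

Write each likelihood as an average over the common binomial terms in step 4 and over all seed coins except that of the affected leaf. Fix these variables. Factors off $\Gamma$ cancel. Since $|\log(Q'/Q)|\le\lambda^{-1/2}$, the nodes of $\Gamma$ marked by other seeds contribute at most $H/\sqrt\lambda$ to the log ratio. It remains to compare
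$$F=(1-\beta)\prod_uP(z_u)+\beta\prod_uQ(z_u)$$
with the expression $F'$ in which some factors are primed. The products have at most $H$ factors, and the $z_u$ are arbitrary integers.

Put $\xi=(z-\lambda/2)/\sqrt\lambda$. We have $P(z)\le\lambda^{-1/2}e^{-\xi^2}$ and $Q(z)\ge c\lambda^{-1/2}e^{-|\xi|}$. Hence, for an absolute constant $C_1\ge1$,
$$\max\{P(z),P'(z)\}\le C_1e^{-\xi^2/2}Q(z).\tag{1}$$
Also $P'(z)/P(z)=(\lambda+1)/(2(\lambda+1-z))$, so
$$|\log(P'(z)/P(z))|=O\big((1+|\xi|)/\sqrt\lambda\big)\quad\text{if }|\xi|\le\sqrt\lambda/8.\tag{2}$$
Choose an absolute constant $C_2$ with $C_1^He^{-C_2L/2}\le\beta/T$.

If $\sum_u\xi_u^2\le C_2L$, then (2) applies to every factor, and $\sum_u(1+|\xi_u|)\le H+\sqrt{C_2HL}=O(L)$. Both products change by a factor $e^{O(L/\sqrt\lambda)}$.

If $\sum_u\xi_u^2>C_2L$, then by (1) the first term of both $F$ and $F'$ is at most $(\beta/T)\prod_uQ(z_u)$. Thus $|\log(F'/F)|=O(H/\sqrt\lambda+1/T)$.

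In both cases the loss is $O(L/\sqrt\lambda)$. For large $C$ this is at most $\epsilon/2$ per symbol. □

#### 4.1.2 Lag Analysis

**Theorem 11** (Utility guarantee)**.** *Algorithm 2 has constant lag $O(L^3/(\epsilon^2v))$.*

*Proof.* In the blind process every node receives $2m$ bits in expectation. Each $x_u$ is a sum of independent indicators with mean at least $2\lambda$, so it is below $\lambda$ with probability at most $e^{-\lambda/4}$. Unless this happens or a seed occurs, Algorithm 2 agrees with the blind process.

At any time, the unreleased bits consist of an incomplete leaf block and the remainder of at most one node per level. Their number is a sum of independent indicators with mean at most $(H+2)m$. With high probability it is always at most $2(H+2)m$. Apply Lemma 4. □

## 5 OPTIMAL LAG UNDER CONCENTRATED PRIVACY

To reach the sharp constant, we replace halving by a node that receives $b$ blocks in succession and delays their bits.

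### 5.1 Inverse-Square Delays: Algorithm and Analysis

Let $b$ be a multiple of 4, large enough that $\kappa=(\log b)^{-1/2}\le1/20$. For distinct $j,t\in[b]$, define the symmetric weights
$$c_{jt}=\sum_{u\equiv t\ \text{or}\ 1-t\ (\mathrm{mod}\ 2b)}\frac1{(u-j)^2}.$$
They satisfy $\sum_{t\ne j}c_{jt}\le\pi^2/3$. A bit that arrives in slot $j$ is routed as follows:

- It is emitted at step $t>j$ with probability $h_{jt}=\kappa c_{jt}$.
- It is passed to the parent with probability $h_{j*}=1/b$.
- It is emitted at step $j$ with the remaining probability $h_{jj}\ge1/2$.

A *table* is an array indexed by the cells $(j,t)$ with $t\ge j$ and the cells $(j,*)$. An *$i$-flow* is a real table $f$ whose row $i$ sums to one, whose other rows sum to zero, and whose columns $1,\dots,b$ sum to zero. Its *energy* is $\sum_cf_c^2/h_c$.

**Lemma 12** (Routing)**.** *For an absolute constant $C_0$, put*
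$$\Lambda=\kappa(\log b+4)+1,\qquad\mathcal E=(\kappa^{-1}+7)(\pi^{-2}\log b+C_0)+1.$$
*If each slot receives $m$ bits in expectation, the node holds at most $\Lambda m$ bits in expectation after each step. For every $i$ there is an $i$-flow of energy at most $2\mathcal E$. For $b/4<i\le3b/4$ there is one of energy at most $\mathcal E$.*

*Proof.* If $t>r$, every $u$ in the definition of $c_{jt}$ satisfies $u\ge r+1$ or $u\le-r$. Hence
$$\sum_{j\le r<t}c_{jt}\le\sum_{q=1}^r(q^{-1}+q^{-2})+1\le\log b+4.$$
The bits reserved for the parent add at most $m$, which proves the first claim.

Let $(\mathcal Lg)_j=\sum_{t\ne j}c_{jt}(g_j-g_t)$ and $\omega_r=\pi r/b$. The function $\cos(\omega_r(u-\frac12))$ has period $2b$ and is invariant under $u\mapsto1-u$. For $0\le r<b$, these functions therefore form an orthogonal eigenbasis of $\mathcal L$, with eigenvalues
$$\sum_{d\ne0}\frac{1-\cos d\omega_r}{d^2}=\pi\omega_r-\frac{\omega_r^2}2.$$
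Solve $(\mathcal Lg)_j=\mathbf 1\{j=i\}-1/b$. With $\vartheta=2\pi(i-\frac12)/b$, expansion in this basis gives
$$R:=\sum_{j<t}c_{jt}(g_j-g_t)^2=\frac1{\pi^2}\sum_{r=1}^{b-1}(1+\cos r\vartheta)\Big(\frac1r+\frac1{2b-r}\Big).$$
Thus $R\le2\pi^{-2}\log b+C_0$ for every $i$. If $b/4<i\le3b/4$, then $\vartheta\in[\pi/2,3\pi/2]$. Summation by parts then bounds $\sum_r\cos(r\vartheta)/r$ by a constant, and $R\le\pi^{-2}\log b+C_0$.

Set $f_{jt}=c_{jt}(g_j-g_t)$ for $j<t$, $f_{tt}=-\sum_{j<t}f_{jt}$, and $f_{j*}=1/b$. Columns $1,\dots,b$ sum to zero, and row $j$ sums to $(\mathcal Lg)_j+1/b$. So $f$ is an $i$-flow. By Cauchy–Schwarz, $\sum_tf_{tt}^2\le\pi^2R/3$. The energy is therefore at most $R/\kappa+7R+1$. □

Fix $\gamma\in(0,1/20)$. By the formulas in Lemma 12, we can fix $b$ so large that
$$\Lambda\mathcal E\le(1+\gamma)\pi^{-2}\log^2(b/2).\tag{3}$$
For a large constant $C=C(\gamma,\eta)$, put
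$$H=\Big\lceil\frac L{\log(b/2)}\Big\rceil,\qquad m=\Big\lceil\frac{(1+6\gamma)(H+1)\mathcal E}{2\rho v}+CL\Big\rceil .$$

Arrange the nodes in a tree with $H$ levels, processed depth first. Above the bottom level, each *middle* slot $b/4<j\le3b/4$ receives what one child passes up. Every other slot receives $m$ fresh inputs. The tree has room for at least $T$ inputs.

> **Algorithm 3: Private inverse-square delays**
>
> 1. Count the ones among the first $m_0=\lceil CL/\rho\rceil$ inputs. Add $\mathcal N(0,1/(2\rho))$, divide by $m_0$ and project onto $I$, obtaining $\hat p_1$. Put $\hat p_0=1-\hat p_1$ and $\lambda_\sigma=\lceil(1-3\gamma)m\hat p_\sigma\rceil$. Later inputs go to the tree.
> 2. Independently for each node and symbol $\sigma$, run the following *gate* with $\lambda=\lambda_\sigma$.
>    - Route $\lambda$ tokens from each row according to $h$. Let $W$ be the totals in columns $1,\dots,b$.
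>    - With probability $1-\beta$, let $Z=W\bmod(T+1)$. Otherwise draw $Z$ uniformly from $\{0,\dots,T\}^b$.
>    - On receiving the count $x_j$ in slot $j$, route $(x_j-\lambda)_+$ *surplus* tokens from row $j$. Report $y_j$, equal to $Z_j$ plus the number of surplus tokens in column $j$, modulo $T+1$.
>    - After slot $b$, pass $\sum_j(x_j-y_j)$ to the parent.

#### 5.1.1 Privacy Analysis

**Theorem 13** (Privacy guarantee)**.** *Algorithm 3 is $\rho$-zCDP.*

The following lemma treats one gate. It conditions on arbitrary earlier reports, because a bandit algorithm uses them to decide where a user's reward enters the tree.

**Lemma 14** (One extra token)**.** *Let $f$ be an $i$-flow of energy at most $E$, where $E\ge1$. Let $\delta\in\{0,1\}^b$ indicate the column of one more token routed from row $i$, with $\delta=0$ for column $*$. There is a constant $C'=C'(h,f,E,\gamma)$ such that the following holds for $\lambda\ge C'L$. Given any value of $(Z_1,\dots,Z_{i-1})$, the laws of $Z$ and $Z+\delta\bmod(T+1)$ are $\rho'$-close, with $\rho'=(1+\gamma)E/(2\lambda)$.*

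*Proof.* We use a small parameter $\tau$ and take $\lambda\ge\tau^{-2}$ large. Implicit constants depend on $h,f,E,\gamma$, but not on $\tau$ or $\lambda$.

*Step 1: lift to tables.* The constraints defining an $i$-flow come from the incidence matrix of a bipartite graph, so they are totally unimodular. Hence $f=\mathbb Ez$ for a random integer $i$-flow $z$ with $|z_c-f_c|\le1$.

Let $M$ be the table of the $\lambda$ tokens per row, independent of $z$. Let $P_0$ be the law of $M+z$, and let $P_1$ be the law of $M$ with the extra token. Their column totals have the laws of $W$ and $W+\delta$, respectively. In both, the first $i-1$ totals have the law of $W_{<i}$. Both are supported on the set $\mathbb L$ of integer tables with sum $\lambda+1$ in row $i$ and sum $\lambda$ in the other rows.

Let $\Omega$ be the box $\{x:|x_c-\lambda h_c|\le\tau\lambda h_c\text{ for all }c\}$. On $\Omega\cap\mathbb L$, the multinomial formula and $\sum_cz_c=1$ give
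$$\frac{P_0(x)}{P_1(x)}=\frac\lambda{\lambda+1}\,\mathbb E_z\prod_c\frac{x_c!}{(x_c-z_c)!\,(\lambda h_c)^{z_c}}=e^{G(x)+O(1/\lambda)},$$
where $G(x)=\log\mathbb E_z\prod_c(x_c/(\lambda h_c))^{z_c}$. On $\Omega$ we have $\partial_cG=(f_c+O(\tau))/(\lambda h_c)$.

*Step 2: extend beyond the box.* Use the inner product $\langle x,x'\rangle=\sum_cx_cx'_c/(\lambda h_c)$, so that $\|f\|^2\le E/\lambda$. On $\Omega$, the function $G-\langle f,\cdot\rangle$ is $O(\tau/\sqrt\lambda)$-Lipschitz. Extend it to all real tables by composing with the projection onto $\Omega$. This extends $G$ and keeps the Lipschitz bound. Define $X$ on $\mathbb L$ as $\log(P_0/P_1)$ inside $\Omega$ and as $G$ outside.

On $\Omega\cap\mathbb L$ we have $P_1=e^{-V}$, where
$$V(x)=\text{const}+\sum_c\big(\log\Gamma(x_c+1)-x_c\log h_c\big).$$
Extend each summand beyond its interval with constant second derivative. The Hessian of $V$ is then everywhere within a factor $1+O(\tau)$ of our inner product.

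By Stirling's formula and Taylor expansion at $\lambda h$, both $e^{-V}$ and $e^{X-V}$ are at most $\lambda^{O(1)}e^{-\|x-\lambda h\|^2/4}$ on $\mathbb L$. Here the linear term is harmless, because $\partial_cV(\lambda h)=\log\lambda+O(1/\lambda)$ and $\sum_c(x_c-\lambda h_c)=1$. So for fixed $\tau$ these two measures have exponentially small mass outside $\Omega$. The same holds for $P_0$ and $P_1$ by Hoeffding's inequality.

Partition $\mathbb L$ into fibers $\mathbb L_w$ according to the first $i-1$ column totals $w$. Rescale $e^{X-V}$ and $e^{-V}$ on each fiber to have mass $\Pr[W_{<i}=w]$, and call the resulting laws $\tilde P_0$ and $\tilde P_1$. Rescaling at most doubles the $\ell_1$ distance to $P_0$ and $P_1$. Thus, for some $c(\tau)>0$,
$$\|\tilde P_j-P_j\|_1\le e^{-c(\tau)\lambda},\qquad j=0,1.\tag{4}$$

*Step 3: compare on a fiber.* Condition $\tilde P_0$ and $\tilde P_1$ on a fiber of positive mass. Let $x^*$ minimize $V$ on its real affine span, and write $\xi=x-x^*$ in orthonormal coordinates. Then $\xi$ ranges over a translate of $\lambda^{-1/2}$ times a fixed lattice, and
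$$V(x)-V(x^*)=\tfrac12(1+O(\tau))|\xi|^2,$$
$$\sqrt\lambda\,X(x)=\text{const}+S(\xi),\qquad S(\xi)=g\cdot\xi+O(\tau)(1+|\xi|),$$
where $g$ is a fixed vector with $|g|^2\le E$.

Let $\varphi(t)=\log\mathbb Ee^{tS}$ under the conditioned $\tilde P_1$. Its derivatives are expressed by Riemann sums with Gaussian domination. Hence, as $\tau\to0$ and $\lambda\to\infty$,
$$\varphi'(t)\to t|g|^2,\qquad\varphi''(t)\to|g|^2,\tag{5}$$
uniformly over fibers and bounded $t$.

For a bound at all $t$, set aside the factor $e^{-\gamma|\xi|^2/16}$ in each summand and maximize the rest of the exponent over $|\xi|$. For small $\tau$ this gives
$$\varphi(t)\le(1+\gamma/2)Et^2/2+O(1+|t|).\tag{6}$$

Put $\psi(s)=\varphi(s/\sqrt\lambda)-s\varphi(1/\sqrt\lambda)$. The two Rényi divergences of order $\alpha$ are $\psi(\alpha)/(\alpha-1)$ and $\psi(1-\alpha)/(\alpha-1)$. So we must show
$$\psi(s)\le\rho's(s-1)\qquad\text{for }s\notin[0,1].\tag{7}$$

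Write $t=s/\sqrt\lambda$. By (5), $|s\varphi(1/\sqrt\lambda)|=O(|t|)$. Also $s(s-1)/\lambda\ge t^2-|t|$. Thus (6) implies (7) for $|t|\ge t_0$, where $t_0\ge1$ does not depend on $\tau$ or $\lambda$.

Now fix $\tau$ so small that, for all large $\lambda$, (5) gives $\varphi''\le(1+\gamma)E$ on $[-t_0,t_0]$. In this range, $\rho's(s-1)-\psi(s)$ is convex and vanishes at $s=0$ and $s=1$. It is therefore nonnegative outside $[0,1]$, which proves (7).

*Step 4: absorb the error.* Let a bar denote the law of the column totals modulo $T+1$, and let $U$ be the uniform law. The two laws in the statement are
$$(1-\beta)\bar P_j+\beta U=(1-\beta)\bar{\tilde P}_j+\beta U_j,\qquad U_j=U+\frac{1-\beta}\beta\big(\bar P_j-\bar{\tilde P}_j\big).$$
By (4) and $\lambda\ge C'L$, each $U_j$ is within a factor $e^{\pm1/(4\lambda)}$ of $U$. Its first $i-1$ coordinates are uniform, because $P_j$ and $\tilde P_j$ give equal mass to every fiber.

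Given these coordinates, the two laws are thus mixtures with common weights. The fiber components are $\rho'$-close by Step 3. The components $U_0$ and $U_1$ have log ratio at most $1/(2\lambda)\le\rho'$ in absolute value, so they are also $\rho'$-close. □

*Proof of Theorem 13.* If the secret bit is used in step 1, the claim follows from the Gaussian mechanism. Otherwise condition on $\hat p_1$ and on all earlier inputs, reports and surplus routes. This reveals a prefix of each gate's vector $Z$ and leaves different gates independent.

The secret bit enters one slot, and its path to the root then uses only middle slots. Given equal reports and equal other inputs, the counts for its two values differ by one in these slots and agree elsewhere. In each such slot $i$, the numbers of surplus tokens are equal or differ by one. The adversary can compute which case occurs, and the smaller of the two numbers.

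When slot $i$ arrives, give the adversary that gate's whole vector $Z$, or $Z+\delta$ if the extra token is present. Only its first $i-1$ coordinates have been used so far. The rest of the view can be generated from these vectors and from randomness that does not depend on the secret.

For each symbol, the energies in Lemma 12 sum to at most $(H+1)\mathcal E$ along the path. By Lemma 14 and adaptive composition, the total privacy parameter is at most
$$\frac{(1+\gamma)(H+1)\mathcal E}2\Big(\frac1{\lambda_0}+\frac1{\lambda_1}\Big)\le\frac{(1+\gamma)(H+1)\mathcal E}{2(1-3\gamma)mv}\le\rho.\qquad\square$$

#### 5.1.2 Lag Analysis

**Theorem 15** (Utility guarantee)**.** *Algorithm 3 has constant lag at most*
$$(1+9\gamma)\frac{L^2}{2\pi^2\rho v}+O_{\gamma,\eta}(L^2+L/\rho).$$

*Proof.* Let $p_\sigma$ be the probability of symbol $\sigma$. With high probability $\hat p_\sigma\le(1+\gamma)p_\sigma$.

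In the blind process, every slot receives $m$ bits in expectation, since a node has $b$ slots and passes up each bit with probability $1/b$. Each symbol count is therefore a sum of independent indicators with mean $mp_\sigma$. As $m\ge CL$, with high probability all these counts are at least $(1-\gamma)mp_\sigma$ and meet their floors. Reports of the blind process never exceed $T$, so the modulus has no effect.

At most one node per level is in progress at any time. By Lemma 12 and Chernoff's bound, with high probability at most $m_0+m+(1+\gamma)H\Lambda m$ bits are unreleased at all times. Substitute $m$ and $H$, and use (3) and Lemma 4. □

## 6 LOWER BOUNDS

The following bounds apply to every resampler, whether or not it imitates a blind process. They concern the cost of preserving the reward distribution. A particular bandit algorithm can lose less regret, as Corollary 8 shows.

**Theorem 16** (Lower bounds)**.** *Suppose that a resampler has constant lag $\ell\le T/2$, and that $\eta\ge T^{-1/8}$. Put $M=\ell+1$ and $n=T-\ell$.*

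1. *If it is $\epsilon$-DP and $\epsilon\eta\ge T^{-1/8}$, then $M=\Omega(L^3/(\epsilon^2v))$.*
2. *If it is $\rho$-zCDP, then $\log(n/M)-3\le\pi\sqrt{(e^{2\rho}-1)vM}$.*

Let the inputs $X_i$ be i.i.d. $\mathrm{Bernoulli}(\eta)$. For $s\le n$, let $Y_s$ be the $s$-th output if it is emitted by time $s+\ell$, and zero otherwise. Define
$$e_t=\sum_{s\le t}(Y_s-\eta)-\sum_{i\le t+\ell}(X_i-\eta).$$

**Lemma 17** (A resampler is a counter)**.** *For all $t\le n$, $\mathbb Ee_t^2\le vM$.*

*Proof.* Let $F(p)$ be the mean of $\sum_{s\le t}Y_s$ when the input has mean $p$. It is a polynomial of degree at most $T$, and $|F(p)-tp|\le T^{-4}$ on $I$.

Markov's polynomial inequality bounds the derivative of a polynomial of degree $T$ on $I$ by $2T^2/|I|$ times its maximum modulus. Hence $|F'(\eta)-t|\le4T^{-2}$.

The outputs $Y_1,\dots,Y_t$ depend only on the first $t+\ell$ inputs. Differentiating their product law shows that the covariance of the two sums in $e_t$ is $vF'(\eta)$. The first sum has second moment at most $tv+T^{-3}$. Therefore
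$$\mathbb Ee_t^2\le tv+T^{-3}+(t+\ell)v-2v(t-4T^{-2})\le v(\ell+1).\qquad\square$$

Lemma 17 gives accuracy only on random inputs. We therefore give direct proofs of the counting bounds that we need, whose worst-case counterparts are in [14, 15].

*Proof of Theorem 16, part 1.* Let $N=64^H$ be the largest power of 64 not exceeding $T^{1/4}$. Put $B=\lfloor n/N\rfloor$ and $K=\lfloor H/(2\epsilon)\rfloor$. Split the $NB$ inputs following position $\ell$ into $N$ blocks of length $B$, and let
$$u(X,Y)=(e_B,e_{2B},\dots,e_{NB}).$$
Suppose for contradiction that $vM\le K^2H/25600$. We show that a change of $K$ inputs can then be located too accurately.

*Candidates.* Place a vector $u\in\mathbb R^N$ on the leaves of a 64-ary tree of depth $H$. At an internal node, let $c_1,\dots,c_{64}$ be the averages of $u$ below its children. *Favor* the children $1$, $64$, $j$ and $j+1$, where $j$ is the first maximizer of $c_{j+1}-c_j$.

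A leaf is a *candidate* for $u$ if at least $H/2$ steps of its path go to favored children. For every $u$, the fraction of leaves that are candidates is at most $2^H16^{-H/2}=2^{-H}$.

*A step creates a candidate.* Call a node *quiet* for $u$ if every $c_j$ is within $K/10$ of the node's own average. Let $u^J$ be $u$ with $K$ added to the coordinates $J,\dots,N$.

At an ancestor of $J$ that is quiet for $u$, the child containing $J$ is favored for $u^J$. Indeed, suppose that it is neither first nor last. One of its two adjacent differences increases by at least $K/2$ and becomes at least $3K/10$. Every difference not adjacent to it remains at most $K/5$.

Take $u=u(X,Y)$ and an independent uniform leaf $J$. Given $u$, the averages along the path to $J$ form a martingale. By Lemma 17, its squared increments have total expectation at most $vM$. At a node that is not quiet, the next squared increment has conditional mean at least $K^2/6400$. The expected number of such nodes on the path is thus at most $H/4$, and
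$$\Pr[J\text{ is a candidate for }u(X,Y)^J]\ge1/2.\tag{8}$$

*Planting the step.* Form $X'$ from $X$ by changing $K$ uniformly chosen zeros of block $J$ to ones, doing nothing if there are too few zeros. Let $Y'$ be the output on $X'$.

The modified block is exchangeable, and its count is a binomial shifted by $K$. The binomial law is unimodal with maximum mass $O((Bv)^{-1/2})$. Hence the probability of too few zeros, and the total variation distance between $(J,X')$ and $(J,X)$, are both $O(K/\sqrt{Bv})=o(1)$.

When the change is made, $u(X,Y')=u(X',Y')^J$. By (8), $J$ is therefore a candidate for $u(X,Y')$ with probability at least $1/2-o(1)$.

On the other hand, condition on $(X,J,X')$ and apply group privacy. Since $J$ is independent of $(X,Y)$, the same probability is at most
$$e^{K\epsilon}\Pr[J\text{ is a candidate for }u(X,Y)]\le e^{H/2}2^{-H}=o(1).$$
This contradiction gives $vM>K^2H/25600=\Omega(L^3/\epsilon^2)$. □

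*Proof of Theorem 16, part 2.* We estimate one input bit by a discrete Hilbert transform of $e$. Put $q=1-1/M$, $w(0)=0$, and
$$w(d)=\frac{1-q^{|d|}}{\pi d}\quad(d\ne0),\qquad A_j=\sum_{t=1}^nw(t-j)e_t,\qquad a_j=\sum_{d=1}^{n-j}w(d).$$

For $0<\omega<\pi$ and $0\le r\le1$, the sum $\sum_{d\ge1}r^d\sin(d\omega)/d$ lies in $[0,\pi/2]$. The Fourier transform of $w$ therefore has modulus at most one. By Lemma 17,
$$\sum_{j=1}^n\mathbb EA_j^2\le\sum_{t=1}^n\mathbb Ee_t^2\le nvM.\tag{9}$$
We have $(1-q^d)/d\le\min(1/M,1/d)$ and $\sum_{d\ge1}q^d/d=\log M$. These give
$$\sum_dw(d)^2\le\frac4{\pi^2M},\qquad\frac1n\sum_ja_j\ge\frac{\log(n/M)-1}\pi.\tag{10}$$

The statistic $G_j=A_j+a_jX_{j+\ell}$ is a function of $Y$ and the inputs other than $X_{j+\ell}$. The difference between its means given $X_{j+\ell}=1$ and given $X_{j+\ell}=0$ is
$$\delta_j=a_j+\mathbb E[A_j(X_{j+\ell}-\eta)]/v.$$
Privacy at order $\alpha=2$ bounds the $\chi^2$ divergence between its two conditional laws by $\chi=e^{2\rho}-1$, in both directions. By Cauchy–Schwarz, $\delta_j^2\le\chi\operatorname{Var}(A_j\mid X_{j+\ell}=x)$ for both values of $x$. So $\delta_j^2\le\chi\,\mathbb EA_j^2$, and (9) gives $\frac1n\sum_j\delta_j\le\sqrt{\chi vM}$.

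Finally, independence of the inputs, Lemma 17 and (10) give
$$\Big|\sum_j\mathbb E[A_j(X_{j+\ell}-\eta)]\Big|=\Big|\sum_t\mathbb E\Big[e_t\sum_jw(t-j)(X_{j+\ell}-\eta)\Big]\Big|\le n\sqrt{vM}\sqrt{\frac{4v}{\pi^2M}}=\frac{2nv}\pi.$$
Hence $\frac1n\sum_j\delta_j\ge(\log(n/M)-3)/\pi$, which proves the claim. □

*Proof of Theorem 3.* The upper bounds are Theorems 10 and 11, and Theorems 13 and 15 with $\gamma$ rescaled. Both lower bounds are immediate if $\ell^*>T/2$, so assume otherwise. Part 1 then follows from Theorem 16. For part 2, either $M\ge L^3$, which suffices, or $\log(n/M)=(1-o(1))L$ and Theorem 16 gives the stated bound. □
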